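# A short convergence proof for a linesearch method for bilevel split pseudomonotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of T.V. Anh's strong convergence theorem for a linesearch method for bilevel split variational inequalities in Hilbert spaces. As in that theorem, the upper-level mapping is strongly monotone and Lipschitz continuous, the lower-level mappings are pseudomonotone and sequentially weak-to-norm continuous, and the lower-level problem is solvable. The proof applies one descent inequality along one subsequence. It needs no preliminary bound on the iterates and none of the usual lemmas on real sequences.

**Keywords** Bilevel split variational inequality problem · Armijo linesearch · Hybrid steepest descent · Strong convergence

**Mathematics Subject Classification (2010)** 47J25 · 47J20 · 65K15

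## 1 Introduction

Let $\mathcal H_1,\mathcal H_2$ be real Hilbert spaces, let $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$ be nonempty, closed and convex, and let $A:\mathcal H_1\to\mathcal H_2$ be bounded and linear. For a mapping $T$ defined on a convex set $K$, write
$$\mathrm{Sol}(K,T)=\{p\in K:\ \langle T(p),y-p\rangle\ge0\ \ \forall y\in K\}.$$
Given $F:C\to\mathcal H_1$ and $G:Q\to\mathcal H_2$, the split variational inequality problem of Censor, Gibali and Reich [5] asks for a point of
$$\Omega=\{x\in\mathrm{Sol}(C,F):\ Ax\in\mathrm{Sol}(Q,G)\}.$$
Its bilevel version selects one such point by means of a strongly monotone, Lipschitz continuous mapping $\Phi:C\to\mathcal H_1$:
$$\text{find } x^*\in\Omega \text{ with } \langle\Phi(x^*),x-x^*\rangle\ge0\quad\forall x\in\Omega. \tag{BSVIP}$$

Anh [1] combined a linesearch of the type used in [6, 11] with Yamada's hybrid steepest descent method [13]. By [1, Theorem 1], the resulting algorithm converges strongly when $\Omega\neq\emptyset$ and $F,G$ are pseudomonotone and sequentially weak-to-norm continuous. The proof has nine steps. It bounds the iterates through a contraction estimate and treats the linesearch by nested cases. It then argues twice, using Xu's lemma [12] if the error is eventually monotone and Maingé's lemma [9] otherwise.

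We know of no other proof of this theorem, but existing tools can shorten its last part. A lemma of Saejung and Yotkaew [10] packages the two cases into one statement, and there are general theorems for Halpern and viscosity iterations of strongly quasi-nonexpansive sequences [2, 7]. On this route (see, for instance, [7, Theorem 2.3]) one still bounds the whole sequence, derives a recursion of Xu's type, and calls on a separate lemma to conclude.

The proof below does without these three stages. It rests on two observations.

- If strong monotonicity is applied at the *new* iterate, one inequality controls every displacement made during an iteration, and its constants do not involve a bound on the iterates.
- If convergence fails, there are infinitely many iterations after which the error is neither small nor appreciably reduced. At these iterations the same inequality gives boundedness, vanishing residuals and a contradiction.

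Several ingredients are not new. The estimates in Step 1 and the use of the last rejected trial point in Step 2 are standard for this linesearch [1, 6]. Looking at indices where the error fails to decrease is Maingé's idea [9]. Arguments that trap the error below a threshold are also known; see [14] and, recently, [3, Lemma 3.1]. Our contribution is the short argument formed by Steps 3 and 4, together with a form of Step 2 that needs no case analysis of the limiting stepsizes.

Section 2 lists the textbook facts that we use. Section 3 states the algorithm and proves the theorem, and Section 4 concludes.

## 2 Preliminaries

In this section $K$ is a nonempty closed convex subset of a real Hilbert space $\mathcal H$. The symbols $\to$ and $\rightharpoonup$ stand for norm and weak convergence. The following facts can be found in [4]. Bounded sequences have weakly convergent subsequences, weakly convergent sequences are bounded, and $K$ is weakly closed. The metric projection $P_K$ is nonexpansive, and a point $y\in K$ equals $P_K(x)$ exactly when
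$$\langle x-y,p-y\rangle\le0\quad\forall p\in K. \tag{1}$$
Expanding the squares gives the identity
$$2\langle x-x',y-y'\rangle=\|x-y'\|^2+\|x'-y\|^2-\|x-y\|^2-\|x'-y'\|^2. \tag{2}$$

**Lemma 1** *If $x,g\in\mathcal H$, $y=P_K(x-g)$ and $p\in K$, then*
$$\|y-p\|^2\le\|x-p\|^2-\|y-x\|^2+2\langle g,p-y\rangle .$$

*Proof* By (1), $\langle x-y,p-y\rangle\le\langle g,p-y\rangle$. Apply (2) to the left side. □

**Definition 1** Let $\beta,L>0$. A mapping $T:K\to\mathcal H$ is called

(i) *$\beta$-strongly monotone* if $\langle T(x)-T(y),x-y\rangle\ge\beta\|x-y\|^2$ for all $x,y\in K$;

(ii) *$L$-Lipschitz continuous* if $\|T(x)-T(y)\|\le L\|x-y\|$ for all $x,y\in K$;

(iii) *pseudomonotone* if, for $x,y\in K$, $\langle T(y),x-y\rangle\ge0$ implies $\langle T(x),x-y\rangle\ge0$.

The next lemma consists of classical arguments of Minty and Stampacchia (cf. [8]).

**Lemma 2** (i) *If $T$ is continuous and pseudomonotone, then $\mathrm{Sol}(K,T)$ is the set of $p\in K$ such that*
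$$\langle T(w),w-p\rangle\ge0\quad\forall w\in K. \tag{3}$$
*In particular, it is closed and convex.*

(ii) *If $T$ is $\beta$-strongly monotone and $L$-Lipschitz continuous, then $\mathrm{Sol}(K,T)$ has exactly one element.*

*Proof* (i) Solutions satisfy (3) by pseudomonotonicity. Conversely, for $y\in K$ put $w=p+s(y-p)$ in (3), divide by $s$ and let $s\downarrow0$.

(ii) By (1), the solutions are the fixed points of $P_K(I-\beta L^{-2}T)$. Banach's contraction principle applies, since
$$\|x-y-\beta L^{-2}(T(x)-T(y))\|^2\le(1-\beta^2L^{-2})\|x-y\|^2.\qquad\square$$

## 3 The algorithm and convergence analysis

From now on, $\Phi$ is $\beta$-strongly monotone and $L$-Lipschitz continuous on $C$. The assumptions on $F$ and $G$ are those of [1].

- $(A_1)$ $F$ is pseudomonotone on $C$.
- $(A_2)$ $F(x_i)\to F(x)$ whenever $x_i\rightharpoonup x$ in $C$.
- $(A_3)$ $G$ is pseudomonotone on $Q$.
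- $(A_4)$ $G(u_i)\to G(u)$ whenever $u_i\rightharpoonup u$ in $Q$.

(The theorem in [1] also mentions an $(A_5)$, but only these four assumptions are formulated and used there.) By $(A_2)$ and $(A_4)$, the mappings $F$ and $G$ are continuous. They are also bounded on bounded sets, because every bounded sequence has a subsequence whose images converge.

The algorithm runs the same linesearch twice, so we describe it once. Fix $\eta,\gamma\in(0,1)$, and let $(K,T,\theta)$ stand for either $(C,F,\eta)$ or $(Q,G,\gamma)$.

**Linesearch** Given $u\in K$, put $v=P_K(u-T(u))$. Among the trial points $u-\theta^n(u-v)\in K$, $n=0,1,2,\dots$, let $w$ be the first that satisfies
$$\langle T(w),u-v\rangle\ge\tfrac12\|u-v\|^2. \tag{4}$$
Put $\sigma=\langle T(w),u-w\rangle/\|T(w)\|^2$ if $v\ne u$, and $\sigma=0$ if $v=u$. Define
$$S_T(u)=P_K(u-\sigma T(w)),\qquad \rho_T(u)=\sigma\|T(w)\|.$$

**Algorithm 1** ([1]) Choose $x^0\in C$, $\mu>0$ and sequences such that
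$$0<\underline\delta\le\delta_k\le\frac1{\|A\|^2+1},\qquad 0<\underline\lambda\le\lambda_k\le1,\qquad \alpha_k>0,\quad\alpha_k\to0,\quad\sum_{k=0}^\infty\alpha_k=\infty .$$
For $k=0,1,2,\dots$ compute
$$\begin{aligned}
u^k&=P_Q(Ax^k), & t^k&=S_G(u^k),\\
\overline u^k&=P_C\big(x^k+\delta_kA^*(t^k-Ax^k)\big),\qquad & y^k&=S_F(\overline u^k),\\
z^k&=(1-\lambda_k)\overline u^k+\lambda_ky^k, & x^{k+1}&=P_C\big(z^k-\alpha_k\mu\Phi(z^k)\big).
\end{aligned}$$

Every choice of parameters allowed in [1] is allowed here. In particular, the conditions $\{\lambda_k\}\subset(0,1)$ and $\lambda_k\to\lambda\in(0,1)$ imposed there imply $\inf_k\lambda_k>0$, and the restriction $\mu<2\beta/L^2$ will not be needed. The following theorem therefore contains [1, Theorem 1].

**Theorem 1** *Let $\Phi$ be $\beta$-strongly monotone and $L$-Lipschitz continuous on $C$, let $(A_1)$–$(A_4)$ hold, and let $\Omega\ne\emptyset$. Then (BSVIP) has a unique solution $x^*$, Algorithm 1 is well defined, and $x^k\to x^*$.*

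*Proof* The set $\Omega$ is closed and convex by Lemma 2(i), so $x^*$ exists and is unique by Lemma 2(ii). The rest takes four steps.

**Step 1.** *The linesearch is well defined, and for $u\in K$ and $p\in\mathrm{Sol}(K,T)$,*
$$\|S_T(u)-u\|\le\rho_T(u),\qquad\|S_T(u)-p\|^2\le\|u-p\|^2-\rho_T(u)^2. \tag{5}$$

By (1),
$$\langle T(u)-(u-v),y-v\rangle\ge0\quad\forall y\in K. \tag{6}$$
Taking $y=u$ gives $\langle T(u),u-v\rangle\ge\|u-v\|^2$. A rejected trial point $s$ therefore satisfies $\frac12\|u-v\|^2<\langle T(u)-T(s),u-v\rangle$, and hence
$$0<\|u-v\|<2\|T(u)-T(s)\|. \tag{7}$$
The trial points tend to $u$ and $T$ is continuous, so they cannot all be rejected. If $v\neq u$, the accepted point $w=u-\theta^n(u-v)$ has $T(w)\ne0$ by (4). Thus $\sigma$ is defined. Again by (4), we have $\sigma\ge0$ and
$$\|u-w\|^2\le\theta^n\|u-v\|^2\le2\langle T(w),u-w\rangle=2\rho_T(u)\|T(w)\|. \tag{8}$$
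By (3), $\sigma\langle T(w),u-p\rangle\ge\sigma\langle T(w),u-w\rangle=\rho_T(u)^2$, so
$$\|u-\sigma T(w)-p\|^2\le\|u-p\|^2-\rho_T(u)^2 .$$
Both parts of (5) follow, because $P_K$ is nonexpansive and fixes $u$ and $p$.

**Step 2.** *If $u_i\rightharpoonup\hat u$ in $K$ and $\rho_T(u_i)\to0$, then $\hat u\in\mathrm{Sol}(K,T)$.*

Let $v_i,w_i$ be the points produced from $u_i$. Since $\|u_i-w_i\|\le\|u_i-v_i\|\le\|T(u_i)\|$, the sequence $\{w_i\}$ is bounded, and so is $\{T(w_i)\}$. Hence $u_i-w_i\to0$ by (8).

Let $s_i$ be the last rejected trial point, or $s_i=w_i=v_i$ if there is none. Then $\|u_i-s_i\|\le\|u_i-w_i\|/\theta\to0$, so $T(u_i)$ and $T(s_i)$ both converge in norm to $T(\hat u)$. Since either $s_i=v_i$ or (7) applies,
$$\|u_i-v_i\|\le\|u_i-s_i\|+2\|T(u_i)-T(s_i)\|\to0 .$$
Thus $T(u_i)-(u_i-v_i)\to T(\hat u)$ and $v_i\rightharpoonup\hat u$. In the limit, (6) becomes $\langle T(\hat u),y-\hat u\rangle\ge0$ for all $y\in K$.

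**Step 3.** *Put $c=\min\{\underline\delta,\underline\lambda,\frac12\}$ and*
$$e_k=\|x^k-x^*\|^2,\qquad a_k=\mu\alpha_k,\qquad b_k=\langle\Phi(x^*),x^*-x^{k+1}\rangle,$$
$$D_k=\|\overline u^k-x^k\|^2+\|u^k-Ax^k\|^2+\rho_G(u^k)^2+\rho_F(\overline u^k)^2+\|x^{k+1}-z^k\|^2 .$$
*For all $k$ so large that $2L^2a_k\le\beta$,*
$$e_{k+1}-e_k+cD_k\le a_k(2b_k-\beta e_{k+1}). \tag{9}$$

We follow the iteration in order. By (5) and Lemma 1 with $g=0$,
$$\|t^k-Ax^*\|^2\le\|Ax^k-Ax^*\|^2-\|u^k-Ax^k\|^2-\rho_G(u^k)^2 .$$
Hence, by (2),
$$2\langle t^k-Ax^k,A\overline u^k-Ax^*\rangle\le\|A\|^2\|\overline u^k-x^k\|^2-\|u^k-Ax^k\|^2-\rho_G(u^k)^2 .$$
Since $1-\delta_k\|A\|^2\ge\delta_k$, Lemma 1 with $g=-\delta_kA^*(t^k-Ax^k)$ now gives
$$\|\overline u^k-x^*\|^2\le e_k-\delta_k\big(\|\overline u^k-x^k\|^2+\|u^k-Ax^k\|^2+\rho_G(u^k)^2\big). \tag{10}$$
By (5) and the convexity of $\|\cdot\|^2$,
$$\|z^k-x^*\|^2\le\|\overline u^k-x^*\|^2-\lambda_k\rho_F(\overline u^k)^2. \tag{11}$$
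By Lemma 1 with $g=a_k\Phi(z^k)$,
$$e_{k+1}\le\|z^k-x^*\|^2-\|x^{k+1}-z^k\|^2+2a_k\langle\Phi(z^k),x^*-x^{k+1}\rangle. \tag{12}$$
Finally, writing $\Phi(z^k)=\Phi(x^*)+[\Phi(x^{k+1})-\Phi(x^*)]+[\Phi(z^k)-\Phi(x^{k+1})]$, we get
$$\begin{aligned}
2a_k\langle\Phi(z^k),x^*-x^{k+1}\rangle
&\le2a_kb_k-2\beta a_ke_{k+1}+2La_k\sqrt{e_{k+1}}\,\|x^{k+1}-z^k\|\\
&\le2a_kb_k-2\beta a_ke_{k+1}+2L^2a_k^2e_{k+1}+\tfrac12\|x^{k+1}-z^k\|^2\\
&\le a_k(2b_k-\beta e_{k+1})+\tfrac12\|x^{k+1}-z^k\|^2 .
\end{aligned}$$
Adding this inequality to (10), (11) and (12) yields (9).

**Step 4.** *$e_k\to0$.*

Suppose instead that, for some $\varepsilon>0$, we have $e_k>2\varepsilon$ infinitely often. Then the set
$$J=\big\{k:\ e_{k+1}>\max\{2\varepsilon,\ e_k-\varepsilon\beta a_k\}\big\}$$
is infinite. Indeed, if no $k\ge N$ belonged to $J$, induction would give
$$e_n\le\max\Big\{2\varepsilon,\ e_N-\varepsilon\beta\sum_{k=N}^{n-1}a_k\Big\}\quad\forall n\ge N,$$
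and the right side equals $2\varepsilon$ for large $n$, because $\sum a_k=\infty$.

For $k\in J$ we have $e_{k+1}-e_k>-\varepsilon\beta a_k>-\frac\beta2a_ke_{k+1}$. Inserting this in (9) and dividing by $a_k$, we obtain, for all large $k\in J$,
$$\varepsilon\beta<\frac\beta2e_{k+1}+\frac{cD_k}{a_k}\le2b_k\le2\|\Phi(x^*)\|\sqrt{e_{k+1}} . \tag{13}$$
It follows that $\sqrt{e_{k+1}}\le4\|\Phi(x^*)\|/\beta$ for these $k$, and then that $D_k/a_k$ is bounded on $J$. So $\{x^{k+1}\}_{k\in J}$ is bounded and $D_k\to0$ along $J$.

Pass to a subsequence of $J$ along which $x^{k+1}\rightharpoonup\hat x$. The distances
$$\|x^{k+1}-z^k\|,\qquad\|z^k-\overline u^k\|,\qquad\|\overline u^k-x^k\|,\qquad\|u^k-Ax^k\|$$
are all at most $\sqrt{D_k}$, the second one by (5). Hence $\overline u^k\rightharpoonup\hat x$ and $u^k\rightharpoonup A\hat x$. Since $\rho_F(\overline u^k)\to0$ and $\rho_G(u^k)\to0$ along this subsequence, Step 2 gives $\hat x\in\Omega$. As $x^*$ solves (BSVIP),
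$$b_k\to\langle\Phi(x^*),x^*-\hat x\rangle\le0 .$$
This contradicts the bound $2b_k>\varepsilon\beta$ in (13). □

**Remark** Both conditions in the definition of $J$ serve a purpose. Allowing a decrease of up to $\varepsilon\beta a_k$ makes $J$ infinite whether or not $\{e_k\}$ is eventually monotone, so the two cases in Step 9 of [1] do not arise. Requiring $e_{k+1}>2\varepsilon$ lets the term $-\beta a_ke_{k+1}$ in (9) absorb that allowance. What remains of this term is quadratic in $\|x^{k+1}-x^*\|$, whereas $b_k$ grows at most linearly. This gives boundedness on $J$, which is all that is needed, so the contraction estimate and the global bound in Steps 5 and 6 of [1] can be omitted.

## 4 Conclusion

Under the hypotheses of [1], strong convergence of the linesearch method follows from two elementary properties of the linesearch and the single inequality (9). Beyond these, the proof uses only basic facts about projections and weak convergence, and Banach's contraction principle for the existence of the solution. It also shows that the relaxation parameters $\lambda_k\in(0,1]$ need only be bounded away from zero, so the unrelaxed choice $\lambda_k=1$ is covered. The iteration itself is unchanged, and a numerical illustration can be found in [1, Section 4].
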